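# Multi-Stage Leaky Capped Norm Recovery with Random Column Gains Attains the Optimal Noise Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$ regularizer needs about $2k\ln(D/k)$ Gaussian measurements to recover $k$ nonzero weights out of $D$. We determine how much the noise must be amplified when only $n\approx\nu k$ measurements are available, for fixed $\nu>1$, as $D/k\to\infty$ and $k/\ln^3D\to\infty$. There are three results. First, multiply the columns of a Gaussian dictionary by suitable random gains. A multi-stage algorithm for the leaky capped norm regularizer (LCNR), with a decreasing cap, a small leak and a known noise level, then recovers each $k$-sparse vector with high probability. Its noise amplification is at most $(D/k)^{\ln(\nu/(\nu-1))+\varepsilon}$, for any fixed $\varepsilon>0$. Second, no non-adaptive dictionary with average column energy at most one has a smaller exponent, whatever the estimator. The plain Gaussian dictionary has a strictly larger one. Third, the same exponent, with $n=2p$, is optimal for monocular 3D shape recovery from $p$ landmarks, under one unknown rotation and a polynomially bounded signal-to-noise ratio.

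## Introduction

Non-convex regularizers are used in the hope of a better balance between sparsity and accuracy than the $\ell_1$ norm offers. They are usually optimized by a sequence of weighted $\ell_1$ problems (Candès, Wakin, and Boyd 2008)(Zhang 2010). Wangni and Lin (2017) introduced LCNR in this form and applied it to 3D shape recovery with an over-complete dictionary (Zhou et al. 2017), where measurements are scarce. Their convergence proof uses a lower bound for the dictionary on arbitrary errors, which an over-complete dictionary does not provide. This leaves two questions. How few measurements does the multi-stage method need, and how close is its accuracy to the best possible?

Earlier work gives partial answers. Two-step reweighting improves the $\ell_1$ threshold (Donoho and Tanner 2009) for certain amplitude distributions (Khajehnejad et al. 2015). Statistical physics calculations predict larger gains, but also that the algorithms stall well before $n=k$ (Sakata and Obuchi 2019)(Morita, Ricci-Tersenghi, and Ohzeki 2026). When $k$ is proportional to $D$ and the signal distribution is known, stable recovery is possible for every $\nu>1$ (Wu and Verdú 2012), and spatial coupling makes it efficient (Krzakala et al. 2012)(Donoho, Javanmard, and Montanari 2013). These results do not identify the smallest noise amplification $\Gamma$. Lower bounds for arbitrary dictionaries include a logarithmic one (Candès and Davenport 2013) and the channel capacity bound $n\ln\Gamma\gtrsim k\ln(D/k)$. The latter is nearly matched in order of magnitude by (Price and Woodruff 2012), the closest predecessor of this work.

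We prove that, in the regime stated in the abstract, the best amplification over all non-adaptive dictionaries and all estimators is

$$\Gamma=(D/k)^{E(\nu)+o(1)},\qquad E(\nu)=\ln\frac{\nu}{\nu-1}.$$

Equivalently, amplification $(D/k)^a$ costs $(1+o(1))\,k/(1-e^{-a})$ measurements. Multi-stage LCNR with random column gains comes arbitrarily close to this exponent. To our knowledge, both the upper and the lower bound are new. Table 1 compares the exponents.

Table 1: Exponent of $D/k$ in the noise amplification.

| $\nu$ | capacity bound $1/\nu$ | optimum $E(\nu)$ | plain Gaussian dictionary, any estimator |
|---|---|---|---|
| 4 | 0.25 | 0.29 | at least 0.33 |
| 2 | 0.50 | 0.69 | at least 1 |
| 1.1 | 0.91 | 2.40 | at least 10 |

Several ideas in the algorithm are borrowed. Decaying powers with successive decoding come from sparse superposition codes (Joseph and Barron 2014), where the amplitudes are known, and from support detection with a known power profile (Fletcher, Rangan, and Goyal 2012). Reweighting is known to favor decaying signals (Wang and Yin 2010). Selecting a support after a gradient step is the rule of hard thresholding pursuit (Foucart 2011). In our setting the amplitudes are arbitrary and unknown, so each recovered weight uses up one measurement. This produces the logarithm in $E(\nu)$.

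## Leaky Capped $\ell_1$ Norm with a Decreasing Cap

The regularizer of (Wangni and Lin 2017) is

$$H(c)=\alpha\sum_i\min(|c_i|,\tau)+\beta\sum_i\max(|c_i|,\tau).$$

Up to a constant, its convex majorizer at a point $v$ is a weighted $\ell_1$ norm, with weight $\beta$ where $|v_i|>\tau$ and weight $\alpha$ elsewhere. We make two changes to their multi-stage algorithm. The parameters follow a decreasing schedule, and the majorizer is formed after one gradient step from the previous solution.

Write $\Lambda=\ln(D/k)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

---

**Algorithm 1** Multi-stage LCNR with a decreasing cap

**Input:** $y\in\mathbb R^n$, $G\in\mathbb R^{n\times D}$, $k$, noise level $\sigma>0$, margin $\delta\in(0,1]$, leak ratio $\rho\in[0,1/\Lambda]$.

Set $\gamma=\delta/20$ and $T_0=\emptyset$. Let $J\ge0$ be the least integer with $(1+\gamma)^J\sigma\ge\|y\|+\sigma\sqrt n$.

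**For** $l=0,\dots,J$ (return $0$ if ever $|T_l|\ge n$):

1. Set $\theta_l=\Lambda\sigma(1+\gamma)^{J-l}$, $\eta_l=n/(n-|T_l|)$, $\alpha_l=\theta_l/\eta_l$, $\beta_l=\rho\alpha_l$ and $\tau_l=(1+\gamma)\theta_l$.
2. Let $c^l$ be any minimizer of $\frac12\|y-Gc\|^2+\alpha_l\sum_{i\notin T_l}|c_i|+\beta_l\sum_{i\in T_l}|c_i|$.
3. Set $v^l=c^l+\eta_lG^T(y-Gc^l)$ and $T_{l+1}=\{i:|v^l_i|>\tau_l\}$.

**Return** $c^J$.

---

The algorithm solves $O(\delta^{-1}\ln(n+\|y\|/\sigma))$ convex quadratic programs.

## Sparse Linear Regression

All limits are taken in the regime

$$\Lambda\to\infty,\qquad k/\ln^3D\to\infty,\qquad n/k\to\nu\in(1,\infty).\tag{1}$$

Constants $C,C_1,c_0$ are positive and depend only on $\nu$, and $C$ may change from line to line.

A *scheme* consists of a possibly random dictionary $A\in\mathbb R^{n\times D}$ with $\mathbb E\|A\|_F^2\le D$, and an estimator $\hat x$. The estimator sees $y=Ax+\sigma w$, where $w\sim\mathcal N(0,I_n)$. It also knows $k$, $\sigma$ and the randomness behind $A$. The scheme has *amplification* $\Gamma\ge1$ if

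$$\Pr\big(\|\hat x-x\|\le\Gamma\sigma\sqrt k\big)\ge\tfrac12\quad\text{for every $k$-sparse $x$ and every $\sigma>0$.}\tag{2}$$

### Theoretical Analysis

Let $G$ have independent $\mathcal N(0,1/n)$ entries. We first analyze $y=G\bar c+e$ under a condition on the magnitudes of $\bar c$, and then enforce that condition by random gains. Put $t(r)=\#\{i:|\bar c_i|>r\}$.

**Assumption 1** *The vector $\bar c$ is $k$-sparse, and for all $0<r'<r$,*

$$t(r')-t(r)\le\frac{n-t(r)}{(1+\delta)\Lambda}\ln\frac r{r'}+4\sqrt{k\ln k}.\tag{3}$$

**Remark 1** *After the $t(r)$ largest weights are fitted, $n-t(r)$ dimensions remain. Condition (3) keeps the interference from the smaller weights low enough for the next ones to be detected there.*

Put $\mu=k/\Lambda$. By (1), the last term of (3) is $o(\mu)$. For a constant $\zeta\in(0,1/10]$, let $f=\lfloor\zeta\mu\rfloor$.

Call a pair $K\subseteq P$ *admissible* if $P=\{i:|\bar c_i|>r\}$ for some $r>0$ and $W=P\setminus K$ has at most $k/\sqrt\Lambda$ elements. For such a pair, let $\Pi$ be the projection onto the orthogonal complement of the columns $G_K$, and put

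$$m=n-|K|,\qquad X=\sqrt{n/m}\;\Pi G.$$

The following lemma is proved in the appendix.

**Lemma 1** *Fix $\zeta$ and a $k$-sparse $\bar c$. With probability $1-o(1)$, uniformly in $\bar c$, the following hold for all admissible pairs.*

*(a) The singular values of $G_{\mathrm{supp}\,\bar c}$ lie in $[c_0,3]$, and $\|G_F\|\le3$ whenever $|F|\le2f$.*

*(b) $\|X_W^TX_W-I\|\le\zeta$. Also $\|X_{W\cup F}^TX_{W\cup F}-I\|\le C\sqrt\zeta$ for all $F\subseteq P^c$ with $|F|\le2f$.*

*(c) For every $b\in\mathbb R^W$ one can write $X_{P^c}^TX_Wb=z+\xi$, where $\|z\|_\infty\le(1+3\zeta)\sqrt{2\Lambda/m}\,\|b\|$ and $\|\xi\|\le\zeta\|b\|$.*

**Theorem 1** *Assume (1), fix $\delta\in(0,1]$, and let $\bar c$ satisfy Assumption 1. With probability $1-o(1)$, uniformly in $\bar c$, the following holds for all $\sigma>0$, all $e$ with $\|e\|\le2\sigma\sqrt n$, and all $\rho\in[0,1/\Lambda]$. On input $y=G\bar c+e$, Algorithm 1 satisfies*

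$$\|c^l-\bar c\|\le C(1+\gamma)^{J-l}\,\sigma\sqrt{k\Lambda},\qquad 0\le l\le J.\tag{4}$$

**Proof.** Take $\zeta$ small in terms of $\nu$ and $\gamma$, then take $k$ large, and work on the event of Lemma 1.

Call a set $T$ *accurate at level $\theta$* if all but at most $f$ indices satisfy both implications

$$|\bar c_i|>(1+4\gamma)\theta\ \Rightarrow\ i\in T,\qquad|\bar c_i|\le\theta\ \Rightarrow\ i\notin T.$$

Such a set has at most $k+f<n$ elements. By (a), $c_0\|\bar c\|\le\|y\|+2\sigma\sqrt n$. Hence $\theta_0\ge\|\bar c\|$, and $T_0=\emptyset$ is accurate at level $\theta_0$.

Suppose that $T=T_l$ is accurate at level $\theta_l$. We show that $\|c^l-\bar c\|\le C\theta_l\sqrt\mu$, which is (4), and that $T_{l+1}$ is accurate at level $\theta_l/(1+\gamma)$. Rescale so that $\theta_l=1$, and hence $\sigma\le1/\Lambda$. Write $c=c^l$ and $\eta=\eta_l$.

*Step 1: partition of the indices.* Define

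$$P=\{i:|\bar c_i|>1/\Lambda\},\qquad K=\{i\in T:|\bar c_i|>\Lambda\},$$

$$W=P\setminus K,\qquad F=T\setminus P,\qquad N=(P\cup F)^c.$$

Accuracy gives $|F|\le f$. Accuracy and (3) give $|W|\le f+2n\ln\Lambda/\Lambda+o(\mu)\le k/\sqrt\Lambda$, so the pair is admissible. Also $|T|-|K|=o(k)$, so $\eta m/n=1+o(1)$.

Let $c^\circ$ agree with $\bar c$ on $P$ and vanish elsewhere. Then $\|\bar c-c^\circ\|\le\sqrt k/\Lambda$. By (a),

$$y=Gc^\circ+e',\qquad\|e'\|\le(2\sqrt n+3\sqrt k)/\Lambda=o(\sqrt\mu).\tag{5}$$

*Step 2: the shrinkage bias.* Define $b\in\mathbb R^W$ by $b_i=\mathrm{sign}(\bar c_i)\min(|\bar c_i|,1)$ on $W\setminus T$ and $b_i=0$ on $W\cap T$. Let $r_0=1+4\gamma$, and note that $n-t(r_0)\le m$. Accuracy and (3) give

$$\|b\|^2\le f+\int_0^12r\,\big(t(r)-t(r_0)\big)\,dr\le f+\frac{m(1/2+4\gamma)}{(1+\delta)\Lambda}+o(\mu).$$

Since $\delta=20\gamma\le1$, we have $(1+8\gamma)/(1+\delta)\le1-6\gamma$. Therefore

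$$2\Lambda\|b\|^2/m\le1-6\gamma+C\zeta+o(1)\le(1-2\gamma)^2.$$

In particular $\|b\|\le C\sqrt\mu$. By (c), for $3\zeta\le\gamma$,

$$X_{P^c}^TX_Wb=z+\xi,\qquad\|z\|_\infty\le1-\gamma,\qquad\|\xi\|\le C\zeta\sqrt\mu.\tag{6}$$

*Step 3: an approximate minimizer.* Put $c^*=c^\circ-d$, where $d_W=b$, $d_F=-z_F$, $d_N=0$, and $d_K$ is chosen so that $Gd$ is orthogonal to the columns $G_K$. We have $\|z_F\|\le\sqrt f$, so (a) gives $\|d\|\le C\sqrt\mu$. Since $Gd=\Pi Gd$,

$$\eta G^TGd=(\eta m/n)\,X^T(X_Wb-X_Fz_F).$$

We evaluate $X^T(X_Wb-X_Fz_F)$ on each part, using (b) and (6). Errors are measured in the Euclidean norm.

- On $K$ it is zero.
- On $W$ it equals $b$, up to an error $\zeta\|b\|+C\sqrt{\zeta f}\le C\zeta\sqrt\mu$.
- On $F$ it equals $\xi_F+(I-X_F^TX_F)z_F$, whose norm is at most $C\zeta\sqrt\mu$.
- On $N$ it equals $z_N+\xi_N-X_N^TX_Fz_F$. By (b), the $f$ largest entries of the last term have joint norm at most $C\sqrt{\zeta f}$. Each of its other entries therefore has magnitude at most $C\sqrt\zeta\le\gamma/2$.

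Absorbing the factor $\eta m/n=1+o(1)$, we obtain

$$\eta G^TGd=q+\chi,\qquad\|\chi\|\le C\zeta\sqrt\mu,\tag{7}$$

where $q_W=b$, $q_{K\cup F}=0$ and $\|q_N\|_\infty\le1-\gamma/3$. Thus $q$ vanishes on $T$, and $q_i\in\partial|c_i^*|$ for every $i\notin T$.

*Step 4: comparison with the minimizer.* Let $\Delta=c-c^*$ and $q'=\eta G^T(y-Gc)$. Optimality of $c$ gives $q'_i\in\partial|c_i|$ off $T$, and $q_i'\in\rho\,\partial|c_i|$ on $T$. By (5) and (7),

$$\eta\|G\Delta\|^2+\langle q'-q,\Delta\rangle=\langle\chi,\Delta\rangle+\eta\langle e',G\Delta\rangle.$$

Consider the terms of $\langle q'-q,\Delta\rangle$. Those in $W\setminus T$ are nonnegative, by monotonicity of the subdifferential. Those in $N$ sum to at least $(\gamma/3)\|\Delta_N\|_1$, since $c_N^*=0$. Those in $T$ sum to at least $-\rho\sqrt n\,\|\Delta\|$, and $\rho\sqrt n=o(\sqrt\mu)$. As $1\le\eta\le C$,

$$\|G\Delta\|^2+\frac\gamma3\|\Delta_N\|_1\le C\zeta\sqrt\mu\,\big(\|\Delta\|+\|G\Delta\|\big).\tag{8}$$

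We bound $\|\Delta\|$ by the block decomposition of (Candès, Romberg, and Tao 2006). Split $N$ into blocks $N_1,N_2,\dots$ of size $f$, in decreasing order of $|\Delta_i|$. Then $\sum_{j\ge2}\|\Delta_{N_j}\|\le\|\Delta_N\|_1/\sqrt f$. Let $W'=W\cup F\cup N_1$, and let $\Delta'$ be the restriction of $\Delta$ to $K\cup W'$. By (a) and (b),

$$\|G\Delta'\|\le\|G\Delta\|+3\|\Delta_N\|_1/\sqrt f,$$

$$\|\Delta_{W'}\|\le C\|\Pi G\Delta'\|\le C\|G\Delta'\|,\qquad c_0\|\Delta_K\|\le\|G\Delta'\|+6\|\Delta_{W'}\|.$$

Together these give

$$\|\Delta\|\le C\big(\|G\Delta\|+\|\Delta_N\|_1/\sqrt f\big).\tag{9}$$

So the right side of (8) is at most $C_1\zeta\sqrt\mu\,\|G\Delta\|+C_1\sqrt\zeta\,\|\Delta_N\|_1$. If $C_1\sqrt\zeta\le\gamma/6$, it follows that

$$\|G\Delta\|\le C_1\zeta\sqrt\mu,\qquad\|\Delta_N\|_1\le6C_1^2\zeta^2\mu/\gamma\le C_1\zeta^{3/2}\mu.$$

By (9),

$$\|\Delta\|\le C\zeta\sqrt\mu.\tag{10}$$

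Hence $\|c-\bar c\|\le\|\Delta\|+\|d\|+\sqrt k/\Lambda\le C\sqrt\mu$, as required.

*Step 5: the next set.* By (10), at most $C\zeta^2\mu/\gamma^2\le f/2$ indices have $|\Delta_i|>\gamma/2$. This count is quadratic in $\zeta$, which is why mistakes do not accumulate over the stages. At most $C\mu/\Lambda^2\le f/2$ indices have $|d_i|>\Lambda/2$. Let $i$ belong to neither group, and recall that $v^l=c+q'$.

- Suppose $i\notin T$. Then $i\in T_{l+1}$ exactly when $|c_i|>\gamma$, and $|c_i^*|=(|\bar c_i|-1)_+$.
- Suppose $i\in T\setminus K$. Then $|c_i|\le|v_i^l|\le|c_i|+\gamma/2$. Moreover $c_i^*=\bar c_i$ on $W\cap T$, while $|c_i^*|<1$ and $|\bar c_i|<1$ on $F$.
- Suppose $i\in K$. Then $|v_i^l|\ge\Lambda/2-\gamma/2>1+\gamma$.

In each case, $|\bar c_i|>1+2\gamma$ implies $i\in T_{l+1}$, and $|\bar c_i|\le1$ implies $i\notin T_{l+1}$. Since $1+2\gamma\le(1+4\gamma)/(1+\gamma)$, the set $T_{l+1}$ is accurate at level $1/(1+\gamma)$. ∎

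We now remove Assumption 1. Let $V_1,\dots,V_D$ be independent and uniform on $[0,1]$, independent of $G$, and set

$$s_i=\Big(1-\frac kn V_i\Big)^{(1+\delta)\Lambda},\qquad A=G\,\mathrm{diag}(s).\tag{11}$$

Since $s_i\le1$, we have $\mathbb E\|A\|_F^2\le D$. The estimator runs Algorithm 1 on $(y,G)$ and returns $\hat x_i=c_i^J/s_i$.

**Theorem 2** *Assume (1) and fix $\delta\in(0,1]$. For each $k$-sparse $x$, with probability $1-o(1)$ uniformly in $x$, the following holds for all $\sigma>0$, all $\rho\in[0,1/\Lambda]$ and all $y=Ax+e$ with $\|e\|\le2\sigma\sqrt n$:*

$$\|\hat x-x\|\le C\Big(\frac n{n-k}\Big)^{(1+\delta)\Lambda}\sigma\sqrt{k\Lambda}.$$

*In particular, the scheme has amplification $(D/k)^{(1+\delta)E(\nu)+o(1)}$.*

**Proof.** Put $\bar c_i=s_ix_i$ and $\Lambda'=(1+\delta)\Lambda$. Every gain is at least $(1-k/n)^{\Lambda'}$, and $\|w\|\le2\sqrt n$ with probability $1-o(1)$. By Theorem 1, it suffices to show that $\bar c$ satisfies (3) with probability $1-o(1)$.

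From (11),

$$h(r):=n-k\Pr(s_1>r)=n\,\min\{1,\max\{1-k/n,\ r^{1/\Lambda'}\}\}.$$

Thus $h(ar)\ge a^{1/\Lambda'}h(r)$ for $0<a\le1$. Let $\bar t(r)=\mathbb E\,t(r)$. Then $n-\bar t(r)$ is the average of $h(r/|x_i|)$ over $k$ indices containing the support of $x$, with $h(\infty)=n$. It therefore obeys the same inequality. For $r'<r$ and $\kappa=\ln(r/r')/\Lambda'$, we get

$$\bar t(r')-\bar t(r)\le(n-\bar t(r))(1-e^{-\kappa})\le(n-\bar t(r))\,\kappa.\tag{12}$$

The function $\bar t$ is continuous. Apply Hoeffding's inequality at one point for each of its at most $k+1$ integer values. By monotonicity, $\sup_r|t(r)-\bar t(r)|\le\sqrt{k\ln k}+1$ with probability $1-O(1/k)$. For $\kappa\le1$, this and (12) give (3). For $\kappa>1$, (3) holds because $t(r')\le n$. ∎

**Remark 2** *The guarantee is for each $x$ separately. A guarantee for all $k$-sparse $x$ at once is impossible when $n<2k$. The theorems allow every leak ratio $\beta/\alpha\le1/\Lambda$, including zero, and say nothing about larger ones.*

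### A Lower Bound for All Dictionaries

The capacity argument compares the information in the support with the total signal power. We make such a comparison at every scale, after revealing the few columns that account for the signal above that scale. The next lemma selects these columns. It is a regularized form of the greedy removal argument of (de Hoog and Mattheij 2007)(Avron and Boutsidis 2013).

**Lemma 2** *Let $b_1,\dots,b_k\in\mathbb R^n$ and $r,\gamma>0$. Put $\Sigma=\sum_jb_jb_j^T$ and $t=\mathrm{tr}\,\Sigma(\Sigma+r^2I)^{-1}$. There is a set $P$ of at most $t+\gamma k$ indices such that $N_P=r^2I+\sum_{j\in P}b_jb_j^T$ satisfies*

$$\Psi(P):=\mathrm{tr}\,(\Sigma+r^2I)N_P^{-1}\le ne^{1/\gamma}.$$

**Proof.** Start with all $k$ indices, so that $\Psi=n$. By the Sherman–Morrison formula, removing $j$ from $P$ increases $\Psi$ by

$$\frac{b_j^TN_P^{-1}(\Sigma+r^2I)N_P^{-1}b_j}{1-b_j^TN_P^{-1}b_j}.$$

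The numerators sum over $j\in P$ to at most $\Psi(P)$. The denominators are positive. They sum to at least $|P|-t$, because $\sum_{j\in P}b_j^TN_P^{-1}b_j=n-r^2\,\mathrm{tr}\,N_P^{-1}\le t$. While $|P|>t+\gamma k$, some removal therefore multiplies $\Psi$ by at most $1+1/(\gamma k)$. There are at most $k$ removals. ∎

**Theorem 3** *Assume (1). Every scheme with amplification $\Gamma$ satisfies*

$$\ln\Gamma\ge(E(\nu)-o(1))\,\Lambda.$$

*If $A$ has independent $\mathcal N(0,1/n)$ entries, then $\ln\Gamma\ge(1/(\nu-1)-o(1))\,\Lambda$.*

**Proof.** Since $E(\nu)<1/(\nu-1)$, we may assume $\ln\Gamma\le\Lambda/(\nu-1)$. Fix $\gamma\in(0,1/5)$, and put

$$\sigma=1,\qquad B=\Gamma/\gamma^2,\qquad M=\lfloor D/k\rfloor,\qquad U=\big\lceil\ln\big(B\sqrt{20/\gamma}\big)\big\rceil.$$

Then $U=\ln\Gamma+O_\gamma(1)=O(\Lambda)$ and $\ln M=\Lambda-o(1)$.

Take $k$ disjoint blocks of $M$ indices, and choose $i_j$ uniformly and independently from block $j$. Let $S=(i_1,\dots,i_k)$. Set $x_{i_j}=B\xi_j$ with independent standard Gaussian $\xi_j$, and set the other entries to zero. All densities below are conditional on the randomness of the scheme. Given $S$, the observation has density

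$$p(\cdot\mid S)=\mathcal N(0,I+\Sigma),\qquad\Sigma=B^2A_SA_S^T.$$

Let $p(y)$ be the marginal density, and let $\pi(S\mid y)=M^{-k}p(y\mid S)/p(y)$ be the posterior.

*Step 1: success forces a large posterior.* By (2), $\|\hat x-x\|^2\le\gamma^4B^2k$ with probability at least $1/2$. With probability $1-o(1)$, at most $\gamma k$ blocks have $|\xi_j|\le\gamma$.

Estimate $i_j$ by the position of the largest $|\hat x_i|$ in block $j$. A wrong estimate in a block with $|\xi_j|>\gamma$ contributes at least $\gamma^2B^2/2$ to the squared error. On the two events above, at most $\gamma k+2\gamma^2k\le2\gamma k$ estimates are therefore wrong. So $S$ lies in a list determined by $y$, of size at most $2^kM^{2\gamma k}$. The list members with posterior below $(2e)^{-k}M^{-2\gamma k}$ have total posterior mass at most $e^{-k}$. Hence, with probability at least $1/2-o(1)$,

$$\ln\pi(S\mid y)\ge-2\gamma k\ln M-2k.\tag{13}$$

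*Step 2: an upper bound on the posterior at every scale.* For $u\ge0$, define

$$t_u=\mathrm{tr}\,\Sigma(\Sigma+e^{2u}I)^{-1},\qquad g(u)=\frac12\ln\frac{\det(\Sigma+e^{2u}I)}{\det(\Sigma+I)}.$$

Then $g(0)=0$ and $g'(u)=n-t_u$, so $g$ is convex. We have $\mathbb E\,\mathrm{tr}\,\Sigma\le B^2D/M\le2B^2k$. With probability at least $9/10$, it follows that

$$t_U\le e^{-2U}\,\mathrm{tr}\,\Sigma\le\gamma k.\tag{14}$$

We use a change of measure, as in the information spectrum method (Verdú and Han 1994). A *partial selection* $P$ chooses at most one index from each block. Put $N_{P,u}=e^{2u}I+B^2A_PA_P^T$ and $Z=10(U+1)e^{1/\gamma}$. Let $\varphi(\cdot\,;N)$ be the density of $\mathcal N(0,N)$, and define

$$Q(y)=\frac1{U+1}\sum_{u=0}^U\sum_P2^{-k}M^{-|P|}\,\varphi(y;ZN_{P,u}).$$

This is a probability density that does not depend on $S$. By Markov's inequality, $Q(y)\le e^kp(y)$ with probability at least $1-e^{-k}$.

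For each integer $u\in[0,U]$, Lemma 2 gives $P_u\subseteq S$, depending only on $A$ and $S$, such that

$$|P_u|\le t_u+\gamma k,\qquad\mathbb E\big[y^TN_{P_u,u}^{-1}\,y\mid A,S\big]\le ne^{1/\gamma}.$$

With probability at least $9/10$, all $U+1$ of these quadratic forms are at most $Zn$. Keep only the term $(u,P_u)$ of $Q$, and use $N_{P_u,u}\preceq\Sigma+e^{2u}I$. This gives

$$\ln Q(y)\ge-(t_u+\gamma k)\ln M-\tfrac12\ln\det(\Sigma+e^{2u}I)-O_\gamma(k\ln\Lambda).$$

Also $\ln p(y\mid S)\le-\frac12\ln\det(\Sigma+I)$. Therefore

$$\ln\pi(S\mid y)\le-(k-t_u-\gamma k)\ln M+g(u)+O_\gamma(k\ln\Lambda).\tag{15}$$

*Step 3: integration over the scales.* The events above hold together with probability at least $3/10-o(1)$. Fix an outcome in their intersection. For large $k$, (13) and (15) give

$$g(u)\ge(k-t_u-4\gamma k)\,\Lambda,\qquad u=0,1,\dots,U.\tag{16}$$

Put $\psi(u)=n-k+4\gamma k+g(u)/\Lambda$. Then (16) says that $g'(u)\le\psi(u)$ at these integers. By convexity, $g(u)-g(u-1)\le g'(u)$, so $\psi(u)-\psi(u-1)\le\psi(u)/\Lambda$. With (14),

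$$n-\gamma k\le g'(U)\le\psi(U)\le(n-k+4\gamma k)(1-1/\Lambda)^{-U}.$$

Thus

$$U\ge(\Lambda-1)\ln\frac{n-\gamma k}{n-k+4\gamma k}.$$

Since $U=\ln\Gamma+O_\gamma(1)$ and $\gamma$ is arbitrary, the first claim follows.

For the Gaussian dictionary, we may also require that the singular values of $A_S$ be at least $c_0$, which fails with probability $o(1)$. Then $\Sigma$ has $k$ eigenvalues at least $c_0^2B^2$, and the others are zero. Hence $g(U)\le(n-k)U+O_\gamma(k)$. By (14) and (16), $g(U)\ge(1-5\gamma)k\Lambda$. The second claim follows. ∎

The same law governs approximately sparse vectors, where the dictionary needs no normalization.

**Corollary 1** *Assume (1). A decoder is given $Ax$ and an upper bound $\omega>0$ on the Euclidean distance from $x$ to the $k$-sparse vectors. For each $x\in\mathbb R^D$ and each such $\omega$, it must achieve $\|\hat x-x\|\le\Gamma\omega$ with probability at least $2/3$. The infimum of $\Gamma$ over all random $n\times D$ matrices and all decoders is $(D/k)^{E(\nu)+o(1)}$.*

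**Proof.** For the upper bound, let $x'$ be a nearest $k$-sparse vector. The dictionary (11) satisfies $\|A(x-x')\|\le2\omega$ with probability $1-o(1)$. Apply Theorem 2 to $x'$ with $\sigma=\omega/\sqrt n$, and take $\delta$ small.

For the lower bound, we may enlarge the row space and change its basis so that $AA^T=(D/n)I$. Then $\|A\|_F^2=D$. Add $\mathcal N(0,\sigma^2(n/D)I_D)$ to a $k$-sparse vector. This adds $\mathcal N(0,\sigma^2I_n)$ to the measurements, and $\omega=2\sigma\sqrt n$ is valid with probability $1-o(1)$. We obtain a scheme with amplification $2(\Gamma+1)\sqrt{n/k}$, and Theorem 3 applies. ∎

## Monocular 3D Shape Recovery

Consider the camera model with a single rotation, centered landmarks and unit camera scale:

$$Y=\bar R\sum_{i=1}^Dx_iB_i+\sigma\Xi\ \in\mathbb R^{2\times p}.\tag{17}$$

Here $B_i\in\mathbb R^{3\times p}$ are the shape bases, $\bar R$ consists of the first two rows of an unknown rotation, and $\Xi$ is standard Gaussian. As in (Zhou et al. 2017), the quantities to estimate are the blocks $M_i=x_i\bar R$. They determine the 3D shape up to a reflection in depth.

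A scheme now uses bases with $\mathbb E\sum_i\|B_i\|_F^2\le2D$. Amplification is defined as in (2), for every $\bar R$, with the error $(\sum_i\|\hat M_i-M_i\|_F^2)^{1/2}$.

**Theorem 4** *Assume (1) with $n=2p$. Fix $a\ge E(\nu)+1$, and restrict to $k$-sparse $x$ with $\|x\|\le D^a\sigma$. Every scheme for (17) has amplification at least $(D/k)^{E(\nu)-o(1)}$. For each fixed $\delta\in(0,1]$, Gaussian bases with random gains attain $(D/k)^{(1+\delta)E(\nu)+o(1)}$, with success probability $1-o(1)$, using $O(D^{3a})$ runs of Algorithm 1.*

**Proof.** For the lower bound, fix $\bar R$. Then (17) is a linear model with columns $\mathrm{vec}(\bar RB_i)$, and $\langle\hat M_i,\bar R\rangle/2$ estimates $x_i$. Constant factors in the energy and in the error do not affect the exponent. If $\Gamma\le(D/k)^{E(\nu)}$, the random vector in the proof of Theorem 3 satisfies $\|x\|\le D^a\sigma$ with probability $1-o(1)$. That proof therefore applies.

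For the upper bound, reserve $p_0=\lceil p/\Lambda\rceil$ landmarks for validation, and put $n_1=2(p-p_0)$. Then $n_1/k\to\nu$. Let $B_i=s_iZ_i$, where the $Z_i$ have independent $\mathcal N(0,1/n_1)$ entries and the gains are given by (11) with $n_1$ in place of $n$. Put $\bar c_i=s_ix_i$.

Take a $D^{-a}$-net $\mathcal R$ of the $2\times3$ matrices with orthonormal rows, of size $O(D^{3a})$. For each $R\in\mathcal R$, the columns $\mathrm{vec}(RZ_i)$ on the unreserved landmarks form a matrix with independent $\mathcal N(0,1/n_1)$ entries. Run Algorithm 1 with this matrix to get $c(R)$. Let

$$\epsilon(R)^2=\sum_i\|c_i(R)R-\bar c_i\bar R\|_F^2.$$

Let $R_0$ be a net point nearest to $\bar R$. With probability $1-o(1)$, the mismatch $(\bar R-R_0)\sum_i\bar c_iZ_i$ has norm at most $2D^{-a}\|\bar c\|\le2\sigma$, and the total noise for the run at $R_0$ has norm at most $2\sigma\sqrt{n_1}$. Theorem 1 and the proof of Theorem 2 then give $\epsilon(R_0)\le C\sigma\sqrt{k\Lambda}$.

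Choose $\hat R\in\mathcal R$ with the smallest residual on the reserved landmarks. The reserved columns of the $Z_i$ are independent of all the runs. By chi-squared concentration for each of the two rows, the noiseless residual of run $R$ is within a factor two of $\sqrt{p_0/n_1}\,\epsilon(R)$, except with probability $e^{-\Omega(p_0)}$. Since $p_0/\ln D\to\infty$, this holds for all $R\in\mathcal R$ with probability $1-o(1)$.

The reserved noise has norm at most $3\sigma\sqrt{p_0}$ with probability $1-o(1)$. Hence

$$\epsilon(\hat R)\le4\epsilon(R_0)+12\sigma\sqrt{n_1}\le C\sigma\sqrt{k\Lambda}.$$

Return $\hat M_i=c_i(\hat R)\hat R/s_i$. The bound $s_i\ge(1-k/n_1)^{(1+\delta)\Lambda}$ completes the proof. ∎

## Conclusion

In the regime (1), the optimal noise exponent of sparse recovery from $\nu k$ non-adaptive measurements is $\ln(\nu/(\nu-1))$. Multi-stage LCNR with random column gains comes arbitrarily close to it, using only convex subproblems and no prior on the weights. Under the conditions of Theorem 4, the same holds for 3D shape recovery from about $\nu k/2$ landmarks.

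The analysis determines the exponent but not the remaining factor $(D/k)^{o(1)}$. The upper bound needs a Gaussian dictionary, together with either control of its column gains or a signal satisfying Assumption 1. Learned dictionaries, and the model with a separate rotation for each basis, remain open.

# Appendix

**Proof of Lemma 1.** We use two standard facts (Davidson and Szarek 2001).

- For $j\le m$, the singular values of an $m\times j$ matrix with independent $\mathcal N(0,1/m)$ entries lie within $\sqrt{j/m}+u$ of $1$, except with probability $2e^{-mu^2/2}$.
- A 1-Lipschitz function of independent $\mathcal N(0,1/m)$ variables exceeds its mean by $u$ with probability at most $e^{-mu^2/2}$.

The number of admissible pairs is at most $(k+1)\sum_{j\le k/\sqrt\Lambda}\binom kj=e^{o(k)}$. For large $k$, the number of sets of at most $2f$ indices is at most $(eD/2f)^{2f}\le e^{3\zeta k}$. Given $G_K$, the columns of $X$ outside $K$ are independent $\mathcal N(0,I_m/m)$ vectors in the range of $\Pi$, and $m\ge n-k$.

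(a) Apply the first fact to $G_{\mathrm{supp}\,\bar c}$, with $c_0=(1-\nu^{-1/2})/2$. Apply it to each $G_F$ with $u=1$, and note that $3\zeta k\le0.3n$.

(b) For $X_W$, take $u=\zeta/4$. For $X_{W\cup F}$, take $u=\sqrt{8\zeta k/m}$, which has failure probability $2e^{-4\zeta k}$. Both matrices have $o(m)$ columns. A union bound over pairs and sets $F$ gives the claims.

(c) Fix a pair and condition on $G_P$. For a unit vector $v$ in the range of $X_W$, the entries of $X_{P^c}^Tv$ are independent $\mathcal N(0,1/m)$. Let $\Phi(v)$ be the Euclidean distance from this vector to the cube $\{z:\|z\|_\infty\le\sqrt{2\Lambda/m}\}$.

A standard Gaussian $g$ satisfies $\mathbb E(|g|-a)_+^2\le4a^{-3}e^{-a^2/2}$ for $a>0$. Taking $a=\sqrt{2\Lambda}$ gives

$$\mathbb E\,\Phi(v)^2\le\frac{4k}{m(2\Lambda)^{3/2}}=o(1).$$

By the second fact, $\Pr(\Phi(v)>\zeta/2)\le e^{-m\zeta^2/32}$ for large $k$.

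The unit sphere of the range of $X_W$ has a $\zeta$-net of size at most $(3/\zeta)^{|W|}=e^{o(k)}$. With probability $1-o(1)$, for all pairs, $X_{P^c}^T$ therefore maps this net into the symmetric convex set

$$\mathcal K=\{z+\xi:\ \|z\|_\infty\le\sqrt{2\Lambda/m},\ \|\xi\|\le\zeta/2\}.$$

The convex hull of the net contains the ball of radius $1-\zeta$ in that range. Hence $X_{P^c}^TX_Wb\in\frac{\|X_Wb\|}{1-\zeta}\,\mathcal K$. By (b), the scalar factor is at most $(1+3\zeta)\|b\|\le2\|b\|$. This proves (c). ∎
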